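# No Stein Phenomenon for Reversible Synthetic Controls under Random Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control weights are usually required to sum to one, and this constraint has been criticized for ignoring noise. Under exact parallel trends and Gaussian white noise the criticism is decisive: with three or more post-treatment periods, a James–Stein choice of the sum of the weights improves on difference-in-differences for every common trend. We prove that no such improvement survives without a model for the means. Suppose that the treated unit is chosen at random, the mean outcomes are unrestricted, and the noise is independent across units with mean zero and finite variance. Then all convex weights satisfying detailed balance are admissible among all estimators, up to Lebesgue-null sets. This holds for every horizon and for each noise law, even a known one. If the weights also connect all units, an estimator with maximum regret $s$ must have mean within $C\sqrt s$ of theirs, where $C$ depends on neither the horizon nor the noise. Against unconstrained ridge weights with a common penalty, every estimator with a different mean has unbounded regret. Admissibility extends to several treated units and, under serially independent noise, to staggered adoption.

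## 1 Introduction

The synthetic control (SC) method imputes the untreated path of a treated unit by a convex combination of control units (Abadie and Gardeazabal, 2003; Abadie et al., 2010). Weights that sum to one cancel any shock common to all units, however it evolves over time.

This protection appears to have a cost. Zhu (2023) argues that the unit-sum constraint disregards noise and therefore yields suboptimal weights. The Synthetic Regressing Control (SRC) method proposed there lets the data shrink the sum of the weights. Its guarantee relies on a working model that links the pre- and post-treatment periods, and non-stationary outcomes are left as the first open problem. This raises a basic question: can noise be exploited to improve on unit-sum weights, whatever the post-treatment means turn out to be?

Classical decision theory suggests that it can. Unit-sum weights leave one direction unshrunk in each period, and three unshrunk directions normally make an estimator inadmissible (James and Stein, 1961; Cohen, 1966).

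We show that this reasoning fails for synthetic controls. We work with a randomly chosen treated unit, unrestricted means, and centered finite-variance noise that is independent across units. Our results concern *reversible* weights. These include difference-in-differences, ridge regression with a common penalty, and symmetric versions of SC and SRC.

- Reversible convex weights are admissible among all estimators, up to null sets, at every horizon (Theorem 1). Competitors may be nonlinear, pool periods, and use the exact noise law.
- If these weights connect all units, a competitor whose risk is never more than $s$ above theirs can move their mean by at most $C\sqrt s$. Its locally averaged gain is at most of order $\sqrt s$, and this order is attained (Theorem 2).
- For reversible weights that reproduce no nonzero outcome vector exactly, any change of the mean has unbounded regret (Theorem 3).

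It follows that whenever some estimator improves uniformly on convex weights, other weights with unit sum also do (Corollary 1). The proofs rest on a maximum principle for the bias of an estimator that cannot see the unit it predicts.

Section 2 reviews related work. Section 3 sets up the problem, and Section 4 states the main results. Section 5 treats several treated units and staggered adoption. Section 6 discusses limitations. Proofs are in Appendix A.

## 2 Related Work

Our setting follows Bottmer et al. (2024), who study SC under random assignment and view its weights as a network. They characterize unbiasedness and derive the exact mean squared error. We add noise and adopt the noise-free target of Zhu (2023).

Existing optimality results compare SC-type estimators with other weighted averages. Zhang et al. (2022) and Zhu (2023) study asymptotic loss ratios under stability conditions, and Chen (2023) bounds regret averaged over treatment dates. Our comparison is in finite samples and is against all estimators.

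For a normal mean, Cohen (1966) shows that a linear estimator is admissible exactly when its matrix is symmetric, has spectrum in $[0,1]$, and has at most two unit eigenvalues. Brown (1966) extends the Stein phenomenon to general location families. Theorem 1 permits arbitrarily many unit eigenvalues. LaMotte (1982) characterizes admissibility *among linear estimators*. The necessity half of Corollary 1 is an elementary instance of that theory, included for completeness.

The closest precedent is in survey sampling. Joshi (1977, 1979) proves that sample means are jointly admissible for the means of finite populations in any dimension. This is the case of equal weights without noise, where his result needs no exceptional null set. It does not settle our question, because noise is what creates the Stein improvement in Section 3.2. We allow both noise and unequal weights.

Theorems 2 and 3 address the trade-off between local gain and maximum regret studied by Hodges and Lehmann (1952) and Efron and Morris (1971). We borrow the use of the bias function from Hodges and Lehmann (1951) and of diffuse priors from Blyth (1951). Our descent through coordinate subspaces is in the spirit of Joshi (1965).

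## 3 Synthetic Controls under Random Assignment

### 3.1 Overview

There are $N=J+1\ge2$ units, $T_0$ pre-treatment periods and $T_1$ post-treatment periods. We condition on the pre-treatment data and hold the treated potential outcomes $Y_{it}(1)$ fixed. The untreated post-treatment outcomes form the matrix
$$Y=M+\varepsilon\in\mathbb R^{N\times T_1},$$
with rows $Y_i=\mu_i+\varepsilon_i$. Norms and inner products of matrices are Frobenius.

**Assumption 1.** The mean $M$ ranges over all of $\mathbb R^{N\times T_1}$. The rows $\varepsilon_i$ are independent, with mean zero, finite second moments, and laws that do not depend on $M$. Exactly one unit is treated. It is unit $i$ with probability $p_i>0$, independently of $\varepsilon$.

Serial dependence, heteroskedasticity and $\varepsilon=0$ are all allowed.

An *estimator* is a Borel map $g:\mathbb R^{N\times T_1}\to\mathbb R^{N\times T_1}$ whose $i$th row $g_i$ does not depend on the $i$th row of its argument. If unit $i$ is treated, $g_i(Y)$ estimates $\mu_i$, and hence the effects $Y_{it}(1)-\mu_{it}$. By independence, the risk is
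$$\mathcal R(g,M)=\sum_ip_i\,\mathbb E\|g_i(Y)-\mu_i\|^2=\sum_ip_i\,\mathbb E\|g_i(Y)-Y_i\|^2-\sum_ip_i\,\mathbb E\|\varepsilon_i\|^2.\tag{1}$$
Up to a constant, this is the expected average squared error in a placebo study.

A *weight matrix* $W$ is an $N\times N$ matrix with zero diagonal, computed in any way from the pre-treatment data. We identify it with the estimator $WY$. Intercepts are handled by first subtracting each unit's pre-treatment mean. We call $W$ *convex* if its entries are nonnegative and its rows sum to one.

We call $W$ *admissible* if
$$\mathcal R(g,M)\le\mathcal R(W,M)\ \text{ for all }M\quad\Longrightarrow\quad g(y)=Wy\ \text{ for Lebesgue-almost every }y.$$
If the noise has a density, this rules out every dominating estimator. For any noise law, it rules out every continuous one.

### 3.2 The Argument against the Unit-Sum Constraint

Suppose for a moment that all rows of $M$ equal one unknown trend $x$, and that the entries of $\varepsilon$ are independent $\mathcal N(0,\sigma^2)$. Difference-in-differences uses the control average $\bar Y_{-i}\sim\mathcal N(x,\sigma^2I/J)$. For $T_1\ge3$, the estimator
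$$\left(1-\frac{(T_1-2)\sigma^2}{J\|\bar Y_{-i}\|^2}\right)\bar Y_{-i}\tag{2}$$
has smaller risk for every $x$ (James and Stein, 1961).

Estimator (2) chooses the sum of the weights from the data and needs no stationarity. It does need the units to share one trend. We ask whether a more careful rule, perhaps one that checks how well the controls agree, can keep some gain without ever doing worse.

## 4 Admissible Synthetic Controls

### 4.1 Reversible Weights

Say that unit $i$ *borrows from* unit $j$ if $W_{ij}\ne0$. A *class* is a strongly connected component of the resulting directed graph.

**Definition 1.** A weight matrix $W$ is *reversible* if there is a positive diagonal matrix $D=\operatorname{diag}(d_i)$ such that, for $B=D(I-W)$, the block $B_{SS}$ is symmetric and positive semidefinite for every class $S$. It is *regular reversible* if, in addition, every class with singular $B_{SS}$ satisfies two conditions:

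- it borrows from no unit outside $S$;
- the kernel of $B_{SS}$ is spanned by one vector with no zero entry.

The symmetry requirement is the compatibility condition for Gaussian conditional means (Besag, 1974). Three examples show the scope of the definition.

**Example 1: Convex Weights.** Let $W$ be convex and satisfy detailed balance: for some $d_i>0$,
$$d_iW_{ij}=d_jW_{ji}\quad\text{whenever $i$ and $j$ are in the same class.}\tag{3}$$
Then $B_{SS}$ is the Laplacian of a connected graph plus a nonnegative diagonal matrix. The diagonal part vanishes exactly when $S$ borrows from no outside unit, so $W$ is regular reversible. This covers difference-in-differences, matched pairs, and SC weights fitted jointly subject to $W=W^\top$.

**Example 2: Regression Weights.** Let $X_0$ be the $T_0\times N$ matrix of pre-treatment outcomes, and suppose $G=X_0^\top X_0+\lambda I$ is positive definite. Under ridge regression, row $i$ of $I-W$ minimizes $a^\top Ga$ subject to $a_i=1$. We may therefore take $B=G^{-1}$. The case $\lambda=0$ is least squares on all controls, as in Hsiao et al. (2012). With the unit-sum constraint,
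$$B=G^{-1}-\frac{G^{-1}\mathbf 1\mathbf 1^\top G^{-1}}{\mathbf 1^\top G^{-1}\mathbf 1},$$
whose kernel is spanned by $\mathbf 1$. Both versions are regular reversible.

**Example 3: Symmetric SRC.** Let $(s_{ij})$ be the pre-treatment sample covariance matrix, with positive variances and no correlation equal to $\pm1$. SRC uses $W_{ij}=w_{ij}s_{ij}/s_{jj}$. Suppose $w_{ij}=w_{ji}\ge0$ and $\sum_jw_{ij}\le1$. With $d_i=1/s_{ii}$, the matrix $B$ is symmetric, and $(\sqrt{s_{ii}s_{jj}}\,B_{ij})$ is strictly diagonally dominant. Hence $B$ is positive definite and $W$ is regular reversible.

### 4.2 Admissibility at Every Horizon

**Theorem 1.** *Under Assumption 1, for every $T_1\ge1$ and every noise law, each regular reversible weight matrix is admissible.*

For convex weights the hypothesis is also necessary.

**Corollary 1.** *Under Assumption 1, a convex weight matrix is admissible if and only if it satisfies (3). If it does not, some weight matrix with unit row sums, possibly with negative entries, has no larger risk for every $M$ and smaller risk for almost every $M$.*

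Thus relaxing the unit sum is never needed to expose the inadmissibility of convex weights. Weights fitted row by row, as in the original SC and SRC methods, are not guaranteed to be reversible, and we do not claim that they are admissible.

Theorem 1 does not follow from the usual limit of Gaussian priors. For unit-sum weights the limiting prior is flat in at least $T_1$ directions, which is the setting in which (2) wins.

The case of two units and one period illustrates what replaces that argument. A competitor adds biases $b_1(\mu_2)$ and $b_2(\mu_1)$ to the estimates $Y_2$ and $Y_1$. With $p_1=p_2$, bounded regret requires
$$(\mu_1-\mu_2)\{b_1(\mu_2)-b_2(\mu_1)\}\ge-\text{constant}.$$
Letting $\mu_1\to\pm\infty$ traps $b_1$ between the values of $b_2$ at infinity. A correction that vanishes at infinity, as a Stein correction does, must then vanish everywhere. With more units, the difficulty is that Gaussian priors do not directly control panels in which one unit is far away and the others stay fixed. Lemma 1 supplies that control.

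### 4.3 The Cost of Departing from Reversible Weights

We now allow a competitor to lose a bounded amount:
$$\mathcal R(g,M)\le\mathcal R(W,M)+s\quad\text{for all }M,\qquad 0\le s<\infty.\tag{4}$$

**Theorem 2.** *Under Assumption 1, let $W$ be regular reversible with a single class and with $I-W$ singular. There is a constant $C$, depending only on $W$ and $(p_i)$, such that every estimator satisfying (4) obeys*
$$\|\mathbb E\,g(Y)-WM\|\le C\sqrt s\quad\text{for all }M.$$
*Moreover, if $\varepsilon'$ is an independent copy of $\varepsilon$, then for all $M$,*
$$\mathbb E\{\mathcal R(W,M+\varepsilon')-\mathcal R(g,M+\varepsilon')\}\le C\sqrt{s\,\mathcal R(W,M)}.$$

The constant depends on neither the horizon nor the noise. To save a fraction $\gamma$ of $\mathcal R(W,M)$ on average near $M$, an estimator must accept a maximum regret of at least $\gamma^2\mathcal R(W,M)/C^2$. Additional post-treatment periods do not reduce this cost.

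The order $\sqrt s$ is attained whenever the matrix in Theorem 2 is convex. Let $\psi(x)=x/\sqrt{1+\|x\|^2}$, and for $a>0$ put
$$g_i(Y)=(WY)_i-a\,\frac{d_i}{p_i}\sum_{j\ne i}\psi(Y_j).\tag{5}$$
Since $\mathbf 1^\top B=0$, identity (1) gives
$$\mathcal R(W,M)-\mathcal R(g,M)\ge2a\sum_{i<j}d_iW_{ij}\,\mathbb E\langle Y_i-Y_j,\psi(Y_i)-\psi(Y_j)\rangle-a^2J^2\sum_i\frac{d_i^2}{p_i}.$$
The map $\psi$ is strictly monotone, so the first sum is nonnegative, and it is positive when $\mathcal R(W,M)>0$. As $a\to0$, the maximum regret is $O(a^2)$. The gain at any such $M$, and its local average, are of order $a$.

When the weights reproduce no nonzero outcome vector exactly, even this trade-off disappears.

**Theorem 3.** *Under Assumption 1, let $W$ be reversible with $I-W$ nonsingular. If $g$ satisfies (4) for some finite $s$, then $\mathbb E\,g(Y)=WM$ for all $M$.*

For nondegenerate Gaussian noise, completeness then gives $g(y)=Wy$ almost everywhere. Consequently, any pretest or covariate adjustment that changes the unconstrained estimator of Example 2 on a set of positive measure has unbounded regret against it.

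## 5 Extensions

Zhu (2023) also asks about several treated units and staggered adoption. Theorem 1 extends to both.

### 5.1 Several Treated Units

Let $W$ be regular reversible, and suppose the whole matrix $B$ is symmetric. A set $H$ of units is treated with probability $p_H$, independently of $\varepsilon$. Only sets with $p_H>0$ are considered, and we assume $B_{HH}$ is nonsingular for each of them.

The target is $L_H(M_H)$ for a given linear map $L_H$, such as the average over treated units. An estimator is a family of Borel maps $g_H(Y_{H^c})$, with risk $\sum_Hp_H\mathbb E\|g_H-L_H(M_H)\|^2$.

**Theorem 4.** *In this setting, with $M$ and $\varepsilon$ as in Assumption 1, the estimator*
$$L_H\!\left(-B_{HH}^{-1}B_{HH^c}Y_{H^c}\right)$$
*is admissible, in the same almost-everywhere sense, for every $T_1$.*

For $B=I-\mathbf 1\mathbf 1^\top/N$, this is difference-in-differences. The only condition on the design is that some unit remains untreated.

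### 5.2 Staggered Adoption

Suppose adoption dates after $T_0$ are random and all entries of $\varepsilon$ are independent. Regard the $NT_1$ cells as units observed once, and replace $B$ by the direct sum of $T_1$ copies of $B$. Theorem 4 then applies, provided $B_{HH}$ is nonsingular for the treated set $H$ of each period.

In particular, suppose every period has an untreated unit. Then imputing each treated cell by the contemporaneous average of the untreated units is admissible. Competitors may use every untreated cell of the panel.

## 6 Discussion

Under random assignment and unrestricted means, noise gives no uniform improvement over reversible convex weights. Shrinking their sum can be worthwhile, but it requires a restriction on the means or the acceptance of regret. This is consistent with model-based gains such as those reported for SRC. Indeed, with nonzero noise, estimator (5) improves on any given bounded set of means once $a$ is small enough.

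Several questions remain. First, we have not determined how the constant in Theorem 2 grows with $N$. Second, regularity excludes classes that reproduce two or more linearly independent outcome vectors exactly, as happens when covariates are balanced exactly. Third, we use independence across units and make no claim for a nonrandom treated unit. Finally, admissibility does not select among reversible weights, so that choice must rest on other criteria.

## Appendix A: Proofs of Results

### A.1 A maximum principle

In A.1 and A.2, $\Theta$ is a symmetric positive semidefinite $n\times n$ matrix. It is either nonsingular or has kernel spanned by a unit vector $v$ with no zero entry. In both cases every proper principal submatrix is nonsingular. Constants $C$ and $c$ depend only on $\Theta$ unless stated otherwise.

In the singular case, let $\Theta^+$ be the pseudoinverse and put
$$\nu_{\tau,R}=\mathcal N\big(0,\ \tau^2\Theta^++(\tau^2+R^2)vv^\top\big).$$

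**Lemma 1.** *Let $b:\mathbb R^n\to\mathbb R^n$ be Borel, with $b_i$ not depending on $y_i$. Suppose that for some $\kappa>0$,*
$$Q(y):=\langle\Theta y,b(y)\rangle\ge\|b(y)\|^2-\kappa\quad\text{for all }y.\tag{A.1}$$
*If $\Theta$ is nonsingular, put $\delta=0$. Otherwise put*
$$f(\tau,R)=\frac R{\tau^2}\int Q\,d\nu_{\tau,R},\qquad\delta=\limsup_{\tau\to\infty}|f(\tau,\tau^3)|.$$
*Then $\|\Theta b(y)\|\le C\delta$ for every $y$. The constant does not depend on $\kappa$.*

**Proof.** By (A.1), $\|b(y)\|\le\|\Theta y\|+\sqrt\kappa$ and $|Q|\le Q+2\kappa$. We bound the averages of $|Q|$ first over large balls, and then over coordinate lines.

**Step 1: Gaussian identities.** Let $Y\sim\mathcal N(0,V)$ and let $\varphi$ be a polynomial. Integration by parts in each $y_i$ gives
$$\mathbb E[\varphi\,\langle V^{-1}Y,b\rangle]=\mathbb E\langle\nabla\varphi,b\rangle.\tag{A.2}$$
If $\Theta$ is nonsingular, the choice $V=\tau^2\Theta^{-1}$, $\varphi=1$ gives $\mathbb EQ=0$. Hence the averages of $|Q|$ over balls centered at the origin are bounded.

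In the singular case, let $Y\sim\nu_{\tau,R}$, $\bar R=(\tau^2+R^2)^{1/2}$ and $X=v^\top Y/\bar R\sim\mathcal N(0,1)$. Then $V^{-1}Y=\Theta Y/\tau^2+vX/\bar R$, so
$$f=-\frac R{\bar R}\,\mathbb E[X\,v^\top b],\qquad f^2\le\mathbb E\|b\|^2\le\kappa+\frac{\tau^2}Rf,\qquad|f|\le\sqrt\kappa+\frac{\tau^2}R.\tag{A.3}$$

The measure $\nu_{\tau,R}$ is the convolution of $\nu_{\tau,0}$ with a $\mathcal N(0,R^2)$ shift along $v$. The density of this shift, multiplied by $R$, increases with $R$. Since $Q+\kappa\ge0$, the function $f+\kappa R/\tau^2$ is nondecreasing in $R$. Thus
$$f(\tau,R)\le f(\tau,R')+\kappa R'/\tau^2\quad\text{for }R\le R'.\tag{A.4}$$
Use (A.3) when $R\ge\tau^2/\sqrt\kappa$, and (A.4) with $R'=\tau^2/\sqrt\kappa$ otherwise. This gives $f\le3\sqrt\kappa$ everywhere.

Taking $R=\tau$ in (A.3), the average of $\|b\|^2$ over the ball of radius $\tau$ is $O(\tau)$. Therefore
$$\int\|b(y)\|(1+\|y\|)^{-n-1}dy<\infty.\tag{A.5}$$

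**Step 2: measures that annihilate $Q$.** Say that a function $\Phi(\xi)$ satisfies $(N_i)$ if $(\Theta\nabla\Phi)_i=0$ on $\{\xi_i=0\}$. This property is preserved by dilations and by forming smooth functions of finitely many such functions.

Let $m$ be a complex measure with $\int(1+\|y\|)(1+\|b\|)\,d|m|<\infty$, and write $\hat m(\xi)=\int e^{\mathrm i\xi^\top y}dm$. Then
$$\hat m\text{ satisfies }(N_1),\dots,(N_n)\quad\Longrightarrow\quad\int Q\,dm=0.\tag{A.6}$$
Indeed, the image of $(\Theta y)_i\,m(dy)$ under $y\mapsto y_{-i}$ has zero Fourier transform, and $b_i$ depends only on $y_{-i}$.

If $\Theta_{FF}$ is nonsingular, put $\rho_F(\xi)=\xi_F^\top\Theta_{FF}^{-1}\xi_F$. Then $(\Theta\nabla\rho_F)_i=2\xi_i$ for $i\in F$.

The rest of this step, and Steps 3 and 4, concern the singular case. Put
$$\eta=v^\top\xi,\qquad r_0=\xi^\top\Theta^+\xi+\eta^2,\qquad q_j=\rho_{[n]\setminus\{j\}}+\eta^2.$$
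These quadratic forms are positive definite, and $(\Theta\nabla q_j)_i=2\xi_i$ for $i\ne j$. The matrix of $\rho_{[n]\setminus\{j\}}$ is a generalized inverse of $\Theta$, so $q_j=r_0$ on $\{\eta=0\}$. Hence $q_j-r_0$ is $\eta$ times a linear form.

We patch the $q_j$ together. Given $\xi^0\ne0$, choose $j$ with $\xi_j^0\ne0$. Let $\zeta\ge0$ be a smooth bump with $\zeta(0)>0$. Make it so narrow that the support of $\zeta(q_j(\xi-\xi^0))$ avoids every coordinate hyperplane not containing $\xi^0$. Define
$$\omega(\xi)=\int_0^\infty\zeta\big(q_j(t\xi-\xi^0)\big)\frac{dt}t.$$
This function is smooth away from zero, homogeneous of degree zero, and positive at $\xi^0$. Both $\omega$ and $\omega q_j$ satisfy every $(N_i)$. If $\xi^0_i=0$, this follows from the formula for $\Theta\nabla q_j$. Otherwise $\omega$ vanishes near the hyperplane.

By compactness of the sphere, finitely many such functions $\omega_k$ have a positive sum. Let
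$$r_1=\sum_k\omega_kq_{j(k)}\Big/\sum_k\omega_k.$$
Away from zero, $r_1$ is smooth, positive, homogeneous of degree two, and satisfies every $(N_i)$. Also $r_1-r_0=\eta\,\ell(\xi)$, where $\ell$ is smooth away from zero and homogeneous of degree one.

**Step 3: changing $\tau$.** We use a standard Fourier estimate. For $k\ge1$,
$$|\partial^\alpha G(\xi)|\le C_\alpha\|\xi\|^{k-|\alpha|}e^{-c\|\xi\|^2}\ \text{ for all }\alpha,\ \xi\ne0\quad\Longrightarrow\quad|\check G(y)|\le C'(1+\|y\|)^{-n-k}.\tag{A.7}$$
To verify it, split $G$ smoothly into pieces supported on $\|\xi\|\asymp2^l$, $l\in\mathbb Z$. Integration by parts bounds the inverse transform of each piece by a constant times $2^{l(n+k)}e^{-c'4^l}(1+2^l\|y\|)^{-n-k-1}$. Summing gives (A.7).

For $a\in[0,1]$, put $r_a=(1-a)r_0+ar_1$ and $\hat m_a=\exp\{-(\tau^2r_a+R^2\eta^2)/2\}$. Then $m_0=\nu_{\tau,R}$, and
$$\frac R{\tau^2}(\hat m_0-\hat m_1)=R\eta\,e^{-R^2\eta^2/2}\cdot\frac{\ell(\xi)}2\int_0^1e^{-\tau^2r_a/2}\,da.\tag{A.8}$$
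For fixed $\tau$ and $R$, (A.7) with $k=2$ shows that $m_1$ has density $O((1+\|y\|)^{-n-2})$. By (A.5) and (A.6), $\int Q\,dm_1=0$. Thus $f(\tau,R)$ is the integral of $Q$ against the inverse transform of (A.8).

Let $\tau\le\tau'\le2\tau$. The difference between the expressions (A.8) at $\tau$ and $\tau'$ is
$$R\eta\,e^{-R^2\eta^2/2}\cdot\tau^{-1}G(\tau\xi),\qquad G=\frac\ell2\int_0^1\left(e^{-r_a/2}-e^{-(\tau'/\tau)^2r_a/2}\right)da.$$
The function $G$ satisfies (A.7) with $k=3$, uniformly in $\tau'/\tau$. So the inverse transform of $G(\tau\xi)$ is dominated by $C\sum_{l\ge0}8^{-l}\nu_{2^l\tau,0}$.

The first factor equals $-\mathrm i\,\mathbb E[Xe^{\mathrm iRX\eta}]$ for a standard normal $X$. It is therefore the transform of a measure whose total variation measure is at most $C$ times the law of $2RXv$. Consequently,
$$|f(\tau,R)-f(\tau',R)|\le\frac C\tau\sum_{l\ge0}8^{-l}\int(Q+2\kappa)\,d\nu_{2^l\tau,2R}.$$

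Fix $\tau_0\ge1$, and let $f^*=\sup\{f(\tau,R)_+:\tau\ge\tau_0,\ R>0\}$. This is finite by Step 1. For $\tau\ge\tau_0$, the last integral is at most $2\kappa+4^l\tau^2f^*/R$. Summing over $l$, and then over dyadic steps from $\tau$ to $\tau'$, we obtain
$$|f(\tau,R)-f(\tau',R)|\le C_1\left(\frac\kappa\tau+\frac{\tau'}Rf^*\right)\quad\text{for all }\tau_0\le\tau\le\tau'.\tag{A.9}$$

**Step 4: large balls.** Put $L=4C_1$. Given $\tau\ge\tau_0$ and $R>0$, define
$$t_0=\max(\tau,R/L),\qquad t_k=4^kt_0,\qquad R_k=8^kLt_0.$$
Use (A.4) if $R\le L\tau$, and (A.9) otherwise. In both cases
$$f(\tau,R)\le f(t_0,R_0)+C\kappa/\tau_0+f^*/4.$$
Next apply (A.4) from $R_k$ to $R_{k+1}$, and then (A.9) from $t_k$ to $t_{k+1}$:
$$f(t_k,R_k)\le f(t_{k+1},R_{k+1})+2^{-k-1}\big(C\kappa/\tau_0+f^*/4\big).$$
For large $k$ we have $\tau_0\le R_k^{1/3}\le t_k$, and (A.9) gives $f(t_k,R_k)-f(R_k^{1/3},R_k)\to0$. Hence $\limsup_kf(t_k,R_k)\le\delta$.

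Adding these inequalities and taking the supremum yields $f^*\le\delta+C\kappa/\tau_0+f^*/2$. In particular,
$$\int|Q|\,d\nu_{\tau_0,\tau_0}\le\tau_0f^*+2\kappa\le2\delta\tau_0+C\kappa\quad\text{for every }\tau_0\ge1.\tag{A.10}$$

**Step 5: coordinate subspaces.** We now treat both cases together. For nonempty $F\subseteq[n]$, regard $\mathbb R^F$ as a subspace of $\mathbb R^n$, and put
$$\mathcal A_F(a)=\limsup_{\tau\to\infty}\frac1\tau\int_{z\in\mathbb R^F,\ \|z\|\le1}|Q(a+\tau z)|\,dz.$$
This quantity does not depend on $a_F$. We show by downward induction on $|F|$ that $\mathcal A_F(a)\le C\delta$ for every $a$. For $F=[n]$, this follows from Step 1 or (A.10).

Let $F$ be a proper subset. Choose $a_F$ so that $(\Theta a)_F=0$. Then $e^{\mathrm ia^\top\xi}$ satisfies $(N_i)$ for $i\in F$.

Choose a Schwartz function $\varphi\ge0$ on $\mathbb R^F$ that is at least one on the unit ball, and whose transform is compactly supported and depends only on $\rho_F$. A multiple of the squared inverse transform of a narrow bump in $\rho_F$ will do. Then $\hat\varphi$ also satisfies $(N_i)$ for $i\in F$.

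For $j\notin F$, take the form $\rho_{F\cup\{j\}}$ if it is defined, and $q_j$ otherwise. It is positive definite in $\xi_{F\cup\{j\}}$ and satisfies $(N_i)$ for $i\in F$. Let $\chi_j$ be a smooth compactly supported function of this form that equals one near $\{\xi_j=0,\ \xi_F\in\operatorname{supp}\hat\varphi\}$. Put
$$\Phi(\xi)=\hat\varphi(\xi_F)\prod_{j\notin F}(1-\chi_j(\xi)).$$
It vanishes near $\{\xi_j=0\}$ for every $j\notin F$. Therefore $e^{\mathrm ia^\top\xi}\Phi(\tau\xi)$ satisfies every $(N_i)$.

Expand the product. Each term other than $\hat\varphi$ belongs to $C_c^\infty(\mathbb R^{F'})$ for some $F'\supsetneq F$. By (A.6), there are Schwartz functions $\psi_{F'}$, not depending on $a$ or $\tau$, such that
$$\int_{\mathbb R^F}Q(a+\tau z)\varphi(z)\,dz=\sum_{F'\supsetneq F}\int_{\mathbb R^{F'}}Q(a+\tau z)\psi_{F'}(z)\,dz.$$
The left side is at least $\int_{\|z\|\le1}|Q(a+\tau z)|\,dz-C\kappa$. Split each integral on the right into dyadic shells. By the induction hypothesis, the right side is at most $(C\delta+o(1))\tau$. This completes the induction.

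**Step 6: finite differences.** For any point $y'$ and coordinate vector $e_i$,
$$t\,\big(\Theta b(y'+te_i)\big)_i=Q(y'+te_i)-\langle\Theta y',b(y'+te_i)\rangle.$$
Since $\|b\|^2\le|Q|+\kappa$, Step 5 with $F=\{i\}$ gives
$$\limsup_{\tau\to\infty}\frac2\tau\int_{\tau/2}^\tau\big|\big(\Theta b(y'+te_i)\big)_i\big|\,dt\le C\delta.\tag{A.11}$$

Let $\Delta_K$ be a mixed first difference in the coordinates $K$, with arbitrary increments. We show by downward induction that $\|\Delta_Kb\|\le C\delta$ for nonempty $K$. The components of $w=\Delta_Kb$ indexed by $K$ vanish, which settles $K=[n]$.

For smaller $K$ and $i\notin K$, the induction hypothesis gives $\|w(y+te_i)-w(y)\|\le C\delta$. Apply (A.11) at the $2^{|K|}$ points defining $w(y)$. We obtain
$$|(\Theta w(y))_i|\le C\delta\quad\text{for all }i\notin K.$$
For nonempty $K$, the matrix $\Theta_{K^cK^c}$ is invertible, so $\|w(y)\|\le C\delta$. For $K=\emptyset$, the last display is the assertion of the lemma. ∎

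### A.2 Several periods

In the singular case, let $\Pi_\tau$ be the law of an $n\times T_1$ matrix with independent columns. The first column has law $\nu_{\tau,\tau^3}$, and the others have law $\nu_{\tau^{1/7},\tau^{3/7}}$.

**Lemma 2.** *Let $b:\mathbb R^{n\times T_1}\to\mathbb R^{n\times T_1}$ be Borel, with row $i$ not depending on row $i$ of its argument. Suppose $\langle\Theta M,b(M)\rangle\ge\|b(M)\|^2-\kappa$ for some $\kappa>0$ and all $M$. If $\Theta$ is nonsingular, then $b=0$. Otherwise its first column satisfies*
$$\sup_M\|b^{(1)}(M)\|\le Ce,\qquad e^2=\limsup_{\tau\to\infty}\int\|b\|^2d\Pi_\tau.$$

**Proof.** Write $M=(y,M')$. The map $y\mapsto b^{(1)}(y,M')$ satisfies (A.1) with $\kappa'=\kappa+\|\Theta M'\|^2/4$. The same holds for each column, so Lemma 1 settles the nonsingular case.

In the singular case, let $Q$ and $f_\tau(M')=f(\tau,\tau^3)$ belong to this map. Use the notation of Step 1 with $R=\tau^3$ and $\tau\ge1$, and put $Z=\Theta Y/\tau$. Identity (A.2) with $\varphi=XZ_j$ gives
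$$\Theta\,\mathbb E[Xb^{(1)}]=\tau^{-1}\mathbb E[XZQ]+(\tau/\bar R)\,\mathbb E[(X^2-1)Z\,v^\top b^{(1)}].$$
We have $|X|\|Z\|\,d\nu_{\tau,R}\le C\,d\nu_{2\tau,2R}$. By (A.3), the right side therefore has norm at most $C(1+\kappa')/\tau$. So $\mathbb E[Xb^{(1)}]$ is within $C(1+\kappa')/\tau$ of a multiple of $v$, and for every $i$,
$$\left|f_\tau(M')+\frac R{\bar R\,v_i}\mathbb E[Xb^{(1)}_i]\right|\le\frac{C(1+\kappa')}\tau.$$

The expectation here does not depend on row $i$ of $M'$. Changing one row at a time, we get
$$|f_\tau(M')-f_\tau(M'')|\le C(1+\kappa+\|M'\|^2+\|M''\|^2)/\tau.$$
Integrate $M''$ against its marginal under $\Pi_\tau$, whose second moment is $O(\tau^{6/7})$. By (A.3), $\limsup_\tau|f_\tau(M')|\le e$ for every $M'$. Lemma 1 now gives $\|\Theta b^{(1)}\|\le Ce$ everywhere.

Thus $b^{(1)}$ is within $Ce$ of $v\,b_i^{(1)}/v_i$ for each $i$. Changing row $i$ of $M$ therefore changes $b^{(1)}$ by at most $Ce$, and its total oscillation is at most $Cne$. Finally, $\inf_M\|b^{(1)}(M)\|\le e$. ∎

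### A.3 Reduction of the risk comparison

Scale $D$ so that $d_i^2\ge4p_i$. For an estimator $g$ of finite risk, put $u_i=2p_i\{g_i-(WY)_i\}/d_i$. By (1),
$$\mathcal R(W,M)-\mathcal R(g,M)\le\Gamma(u,M):=\mathbb E\big[\langle BY,u(Y)\rangle-\|u(Y)\|^2\big].\tag{A.12}$$
Suppose that $\Gamma(u,M)\ge-s$ for all $M$, and put $b(M)=\mathbb E\,u(M+\varepsilon)$. We record four consequences.

**(a) The bias inequality.** Completing the square gives $\mathbb E\|u-BY/2\|^2\le s+\mathbb E\|BY\|^2/4$. Thus $\mathbb E\|u\|^2$ grows at most quadratically in $M$. By Jensen's inequality,
$$\langle BM,b(M)\rangle\ge\|b(M)\|^2-\kappa,\qquad\kappa=1+s+\mathbb E\|B\varepsilon\|^2/4.\tag{A.13}$$

**(b) Adding noise.** Adding independent noise of the kind in Assumption 1 averages $\Gamma$ over $M$, so it preserves $\Gamma\ge-s$. Let $\varepsilon'$ be an independent copy of $\varepsilon$, and put $\tilde Y=M+\varepsilon+\varepsilon'$. Conditioning on each copy in turn gives
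$$\mathbb E\langle(B\tilde Y)_i,u_i(\tilde Y)\rangle=\mathbb E\langle(BM+2B\varepsilon)_i,\,b_i(M+\varepsilon)\rangle.\tag{A.14}$$

**(c) Isolating a class.** Let $S$ be a class from which no other class borrows. Put $U=S^c$ and $\Theta=B_{SS}$, and split $\Gamma=\Gamma_S+\Gamma_U$ by rows. Since $B_{US}=0$, (A.13) implies
$$\langle\Theta M_S+B_{SU}M_U,\,b_S\rangle\ge\|b_S\|^2-\kappa-\|B_{UU}M_U\|^2/4.$$
Fix $M_U$. If $\Theta$ is nonsingular, translating $M_S$ and applying Lemma 2 gives $b_S=0$. If $\Theta$ is singular, regularity gives $B_{SU}=0$, and Lemma 2 applies directly.

**(d) A diffuse prior on a singular class.** Draw $M_S\sim\Pi_\tau$, and let $e_\tau^2=\mathbb E\|u_S\|^2$ under this prior. By Jensen's inequality, $\int\|b_S\|^2d\Pi_\tau\le e_\tau^2$. We claim that there are numbers $\alpha_\tau\to0$, not depending on $M_U$, with
$$\int\Gamma_S\,d\Pi_\tau\le\alpha_\tau e_\tau-e_\tau^2\le(\alpha_\tau^2-e_\tau^2)/2.\tag{A.15}$$

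The left side equals
$$\mathbb E\langle\Theta M_S,b_S\rangle+\mathbb E\langle\Theta\,\mathbb E[\varepsilon_S\mid Y_S],u_S\rangle-e_\tau^2.$$
By (A.3), applied to each column, the first term is at most $T_1\tau^{-1/7}e_\tau$. It remains to show that $\mathbb E[\varepsilon_S\mid Y_S]\to0$ in $L^2$.

Let $\phi(\varepsilon_S)$ be bounded and centered, and let $\varsigma(Y_S)$ be the sign of $\mathbb E[\phi\mid Y_S]$. Then
$$\mathbb E\big|\mathbb E[\phi\mid Y_S]\big|=\mathbb E\big[\phi(\varepsilon_S)\{\varsigma(M_S+\varepsilon_S)-\varsigma(M_S)\}\big]\to0.$$
The convergence holds because the smallest eigenvalue of the covariance of $\Pi_\tau$ diverges, so the total variation distance from $\Pi_\tau$ to any fixed translate tends to zero. Boundedness gives convergence in $L^2$. Approximating the entries of $\varepsilon_S$ in $L^2$ by such functions proves (A.15).

### A.4 Proof of Theorem 1

By (A.12), it suffices to prove the following statement for any $B$ arising from a regular reversible matrix:

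$(*)$ *If $u$ is an estimator with $\mathbb E\|u(Y)\|^2<\infty$ and $\Gamma(u,M)\ge0$ for all $M$, then $u=0$ almost everywhere.*

We use induction on the number of classes, for all noise laws simultaneously. By (b), we may add Gaussian noise and assume that $\varepsilon$ has a positive density. Take $S$ and $U$ as in (c). Let $\Gamma^U$ be the functional (A.12) for the matrix $B_{UU}$, with $\Gamma^U=0$ if $U$ is empty.

*First, $b_S=0$.* By (c), only the singular case needs proof. Let $\bar u^\tau(Y_U)=\mathbb E[u_U\mid Y_U]$ when $M_S\sim\Pi_\tau$. This is an estimator for the units in $U$, and it does not depend on $M_U$. Jensen's inequality and (A.15) give
$$\Gamma^U(\bar u^\tau,M_U)\ge\{e_\tau(M_U)^2-\alpha_\tau^2\}/2\quad\text{for all }M_U.\tag{A.16}$$

Fix $M_U^0$. By (A.16), for large $\tau$ the $\bar u^\tau$ are bounded in $L^2$ under $M_U^0$. Every sequence $\tau\to\infty$ thus has a subsequence along which they converge weakly to some $\bar u$. By Mazur's lemma, suitable convex combinations of its tails converge to $\bar u$ almost everywhere. Hence $\bar u$ has a version that is an estimator. Concavity and Fatou's lemma, applied to the completed square, give $\Gamma^U(\bar u,M_U)\ge0$ for every $M_U$.

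By the induction hypothesis, $\bar u=0$. Along the subsequence,
$$\Gamma^U(\bar u^\tau,M_U^0)\le\mathbb E\langle B_{UU}Y_U,\bar u^\tau\rangle\to0.$$
So (A.16) gives $e_\tau(M_U^0)\to0$. By Lemma 2, the first column of $b_S(\cdot,M_U^0)$ vanishes. Permuting the periods and varying $M_U^0$, we get $b_S=0$.

*Second, $u=0$.* Replace the noise by $\varepsilon+\varepsilon'$. By (A.14), now $\Gamma_S=-\mathbb E\|u_S\|^2$. Fix $M_S$, and let $\bar u=\mathbb E[u_U\mid\tilde Y_U]$. Under the new noise, for every $M_U$,
$$0\le\Gamma(u,M)=\Gamma^U(\bar u,M_U)-\mathbb E\|u_S\|^2-\mathbb E\|u_U-\bar u\|^2.$$
The induction hypothesis gives $\bar u=0$. The display then gives $\mathbb E\|u\|^2=0$. Since $\tilde Y$ has a positive density, $u=0$ almost everywhere. ∎

### A.5 Proofs of Theorems 2 and 3

In both theorems, (4) and (A.12) give $\Gamma\ge-s$.

For Theorem 2, $U$ is empty, so (A.15) gives $\limsup e_\tau^2\le2s$. Lemma 2 bounds the first column of $b$ by $C\sqrt s$. Assumption 1, the risk and the class of estimators are all preserved by an orthogonal transformation of the time axis. Hence $\|b(M)z\|\le C\sqrt s$ for every unit vector $z\in\mathbb R^{T_1}$. Each of the $N$ rows of $b(M)$ therefore has norm at most $C\sqrt s$, which proves the first bound.

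By (A.12) and (A.14), the averaged gain is at most
$$C\sqrt s\ \mathbb E\|BM+2B\varepsilon\|\le2C\sqrt s\,(\mathbb E\|BY\|^2)^{1/2}.$$
Every column of $W$ is nonzero, and $\mathcal R(W,M)\ge\sum_{i,j}p_iW_{ij}^2\mathbb E\|\varepsilon_j\|^2$. Together with (1), this gives $\mathbb E\|BY\|^2\le C\,\mathcal R(W,M)$ and proves the second bound.

For Theorem 3, every class block is nonsingular, so (c) gives $b_S=0$. For fixed $M_S$, inequality (A.13) is then the same inequality for $B_{UU}$ and $b_U$. Removing the classes one at a time gives $b=0$. ∎

### A.6 Proof of Corollary 1

Sufficiency follows from Example 1 and Theorem 1. For necessity, let $U$ be a nonempty union of classes that borrows from no outside unit, initially the set of all units. Put $P=\operatorname{diag}(p_i)_{i\in U}$ and $A=P^{1/2}(I-W)_{UU}P^{-1/2}$. The diagonals of $KA$, as $K$ ranges over matrices of operator norm at most one, form a compact convex set containing $\mathbf 1$.

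Suppose $\mathbf 1$ is an interior point. Then some $K$ of operator norm less than one makes the diagonal of $KA$ equal to $\mathbf 1$. Replace $W_{UU}$ by $I-P^{-1/2}KAP^{1/2}$. This preserves the zero diagonal and the row sums. By (1), it never increases the risk, and it decreases the risk whenever $(I-W)_{UU}M_U\ne0$.

Otherwise, a supporting hyperplane gives a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_i)\ne0$ with $\operatorname{tr}(KA\Lambda)\le\operatorname{tr}(A\Lambda)$ for all such $K$. The trace of $A\Lambda$ then equals its nuclear norm, so $A\Lambda$ is symmetric and positive semidefinite. Thus $\lambda_i\ge0$ and $A_{ij}\lambda_j=A_{ji}\lambda_i$.

No unit with $\lambda_i=0$ borrows from a unit with $\lambda_j>0$. The latter units therefore form a nonempty union of classes, on which (3) holds with $d_i=p_i/\lambda_i$. Remove them from $U$ and repeat. The process ends either with the required improvement or with (3) on every class. ∎

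### A.7 Proof of Theorem 4

Let a competitor with no larger risk add $h_H(Y_{H^c})$ to the stated estimator. Note that
$$Y_H+B_{HH}^{-1}B_{HH^c}Y_{H^c}=B_{HH}^{-1}(BY)_H.$$
Let $L_H^*$ be the adjoint of $L_H$, and define
$$u=2\sum_Hp_HB_{HH}^{-1}L_H^*h_H,\qquad q=\sum_Hp_H\|h_H\|^2,$$
where each summand of $u$ is padded with zero rows outside $H$. Row $i$ of $u$ involves only sets containing $i$, so it does not depend on $Y_i$.

As in (1), the gain in risk is $\mathbb E[\langle BY,u\rangle-q]$. Choose a constant $K>0$ with $\|u\|^2\le Kq$. Since the gain is nonnegative, $\Gamma(u/K,M)\ge0$ for all $M$. Statement $(*)$ gives $u=0$ almost everywhere. Averaging the gain over a standard Gaussian $M$ then gives $\mathbb Eq\le0$ under a law with positive density. Hence every $h_H$ vanishes almost everywhere. ∎
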